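# On the limits of entropic optimal transport for clustering with unknown covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mena (2026) fits Gaussian mixtures by minimizing an entropic optimal transport loss. For equal weights and known variance, he proves that separation rules out a class of spurious stationary points. The method is also used with estimated covariances, and we show that separation then does not ensure a benign landscape. We study the population loss for $K$ equally weighted spherical Gaussians in $\mathbb R^d$, fitted with $K$ equally weighted components. With a full covariance per component, *every* configuration of $K\ge K_0(d)$ centers with no three collinear has at least $c_d^K K^{2K/3}$ spurious local minima at all sufficiently small noise levels. With a common covariance, even a single scalar variance, for every $d$ and all large $K$ an open set of configurations has, at small noise, a spurious minimum in which $K-1$ fitted centers coincide. A third, high-dimensional example applies to six standard covariance models at once. All these minima trap Sinkhorn-EM. Conversely, with one spherical variance per component there are no spurious minima if the centers lie in a hyperplane and the separation is large in terms of $K$, $d$ and the aspect ratio. The hyperplane assumption cannot be removed.

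## 1 Introduction

The likelihood of a Gaussian mixture can have bad local optima however far apart the clusters are (Jin et al., 2016). In the standard examples, several fitted components crowd onto one cluster while another component covers several. Mena (2026) proposes an entropic optimal transport loss $\mathscr L$, optimized by Sinkhorn-EM, which forces each component to receive its prescribed mass. His Theorem 2 assumes equal weights and a known spherical variance. It shows that a stationary point cannot crowd extra fitted centers onto a group of true centers that a wide gap separates from the rest.

In practice the covariances are rarely known. Mena estimates them in both of his applications and explains the improved neuron segmentation through that theorem. One may therefore hope for a stronger result: that with equal weights and enough separation, $\mathscr L$ has no spurious local minima even when covariances are estimated.

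We show that this is false in each of six standard covariance models. For full covariances it fails for every sufficiently large mixture in general position, through a new kind of minimum. Thin components lie along the sides of triangles of true clusters, and each takes about half of both endpoints. Every component receives the right mass, so the transport constraint does not exclude this. We also identify a setting in which the stronger result is true.

Section 2 collects identities for $\mathscr L$. Section 3 treats full covariances, Section 4 treats constrained covariances, and Section 5 gives the positive result. Section 6 discusses limitations. Proofs are in the appendices.

### 1.1 Related Work

The closest work is Mena (2026), which extends Mena et al. (2020). Gonzalez and Mena (2026) give finite-sample guarantees for Sinkhorn-EM with two components and known covariance. Luo and Mixon (2025) prove that a noise-averaged balanced $k$-means objective has no spurious local minima. That objective has no covariance parameter. We know of no earlier landscape analysis of $\mathscr L$ with estimated covariances.

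For the likelihood with known variance, Chen et al. (2024) show that local optima of well-separated mixtures essentially decompose into *many-fit-one* and *one-fits-many* groups. Balanov and Bendory (2026) show that free weights remove spurious optima on the line. With unknown covariances, spurious maximizers of the *sample* likelihood are classical (Day, 1969; McLachlan and Peel, 2000; see also Améndola et al., 2016). They typically devote a low-weight, nearly singular component to a few observations. Ours occur in the population, with the correct weights.

We borrow the free-energy view of EM (Neal and Hinton, 1998), the missing-information form of the Hessian (Louis, 1982), and the splitting criterion of deterministic annealing (Rose et al., 1990). The constructions use equal-weight cubature in the spirit of Seymour and Zaslavsky (1984), polynomial $k$-wise independence (Joffe, 1974), and the existence of nearly straight angles in large point sets (Erdős and Szekeres, 1960).

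### 1.2 Preliminaries

The true centers $x_1,\dots,x_K\in\mathbb R^d$ are distinct. Let $J$ be uniform on $[K]$ and let $Z\sim\gamma=\mathcal N(0,I_d)$ be independent of $J$. The data $Y=x_J+\sigma Z$ has law $Q_*$. Letting $\sigma\to0$ with fixed centers sends the separation to infinity.

A fit is $\xi=(\theta_k,\Sigma_k)_{k\le K}$, and $q_k$ is the density of $\mathcal N(\theta_k,\Sigma_k)$. Weights are fixed at $1/K$. The covariances are either *common* to all components or *separate*, and either *spherical*, *diagonal* or *full* (cf. Celeux and Govaert, 1995). All six models contain the truth $\xi^*=(x_k,\sigma^2I)_k$.

We measure a fit by
$$\mathrm{error}=\min_\pi\frac1K\sum_j|\theta_{\pi(j)}-x_j|^2 ,$$
where $\pi$ ranges over permutations. Placing every center at the mean $\bar x$ has error $v_*=\frac1K\sum_j|x_j-\bar x|^2$. We write $I(\cdot\,;\cdot)$ for mutual information and $h$ for binary entropy.

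## 2 The loss $\mathscr L$ with estimated covariances

In semi-dual form,
$$\mathscr L(\xi)=\max_{\omega\in\mathbb R^K}\tilde{\mathscr L}(\xi,\omega),\qquad 
\tilde{\mathscr L}(\xi,\omega)=\frac1K\sum_k\omega_k-\mathbb E\log\Big(\frac1K\sum_ke^{\omega_k}q_k(Y)\Big).$$
The negative log-likelihood is $\ell=\tilde{\mathscr L}(\cdot,0)$. We normalize $\sum_k\omega_k=0$.

We use the following facts from Mena (2026, Proposition 1 and Lemmas S.2–S.4). The Hessian in $\omega$ is negative definite. The maximizer $\omega(\xi)$ is unique and twice continuously differentiable. It is characterized by $\mathbb E\Psi_k(Y)=1/K$ for all $k$, where $\Psi_k=e^{\omega_k}q_k/\sum_le^{\omega_l}q_l$. Finally, $\xi^*$ minimizes both $\mathscr L$ and $\ell$, with value the entropy of $Q_*$. This value is $d\log\sigma+O(1)$.

A local minimum is *spurious* if its value is larger, and *nondegenerate* if its Hessian is positive definite.

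Draw a label $\kappa$ from $\Psi(Y)$. The *cell* $\rho_k=K\Psi_kQ_*$ is the law of $Y$ given $\kappa=k$. The matrix $B_{kj}=\mathbb P(\kappa=k\mid J=j)$ is doubly stochastic.

More generally, an *assignment* is a family of functions $\psi_{kj}\ge0$ on $\mathbb R^d$ such that $\sum_k\psi_{kj}=1$ and $B_{kj}=\mathbb E\psi_{kj}(Z)$ is doubly stochastic. It defines a label through $\mathbb P(\kappa=k\mid J=j,Z)=\psi_{kj}(Z)$. A fit induces the assignment $\psi^\xi_{kj}(z)=\Psi_k(x_j+\sigma z)$. Put
$$\mathcal F(\xi,\psi)=\sum_{k,j}\mathbb E\Big[\psi_{kj}(Z)\log\frac{\psi_{kj}(Z)}{q_k(x_j+\sigma Z)}\Big].$$
Sinkhorn-EM maps $\xi$ to the minimizer of $\mathcal F(\cdot,\psi^\xi)$ in the model.

Each model is a convex set in the natural parameters $(\Sigma_k^{-1}\theta_k,\Sigma_k^{-1})_k$. A line in these parameters has the form $q_k^t\propto q_ke^{tf_k}$, where the $f_k$ are polynomials of degree at most two with $\int f_kq_k=0$. We call $f=(f_k)$ a *direction*.

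**Proposition 1.** *In each of the six models the following hold.*

(a) *For every assignment $\psi$,*
$$\mathcal F(\xi,\psi)=K(\mathscr L(\xi)-\log K)+\sum_j\mathbb E\,\mathrm{KL}\big(\psi_{\cdot j}(Z)\,\|\,\psi^\xi_{\cdot j}(Z)\big).$$

(b) *At $\xi$, in direction $f$, both $\mathscr L$ and $\tilde{\mathscr L}(\cdot,\omega(\xi))$ have first derivative $-\frac1K\sum_k\int f_k\,d\rho_k$. The second derivative of the latter is*
$$H(f)=\frac1K\sum_k\Big(\int f_k^2q_k-\int f_k^2\,d\rho_k\Big)+\mathbb E\Big(\sum_k\Psi_k(Y)f_k(Y)\Big)^2.\tag{1}$$
*The second derivative of $\mathscr L$ is*
$$\frac1K\sum_k\int f_k^2q_k-\min_{c\in\mathbb R^K}\mathbb E\operatorname{Var}\big(f_\kappa(Y)+c_\kappa\mid Y\big)\ \ge\ H(f).\tag{2}$$
*These formulas also hold for $\sigma=0$.*

(c) *Let $W$ be an open set of fits, and suppose that the minimizers of $\mathscr L$ over $W$ form a nonempty compact set $M$. Then Sinkhorn-EM started in some neighborhood of $M$ never leaves $W$.*

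By (c), every nondegenerate local minimum traps Sinkhorn-EM.

## 3 On stationary points with full covariances

Let $\mathcal T$ be a family of disjoint triples of indices, each with a cyclic order $j^-\to j\to j^+$. If $j$ lies in a triple, we say that component $j$ is *attached* to clusters $j$ and $j^+$. Any other component $k$ is attached to cluster $k$ only. The *leak* $\lambda$ is the sum of $B_{kj}$ over all unattached pairs.

**Definition 1.** A fit *traces* $\mathcal T$ if $\lambda<\sigma$ and $B_{jj},B_{jj^+}\in(0.49,0.51)$ for every $j$ in a triple.

At a stationary point that traces $\mathcal T$, the fitted centers of each triple lie near the midpoints of the sides of its triangle.

**Theorem 1.** *There is a universal $\beta>0$ with the following property. Consider separate full covariances in dimension $d\ge2$, and fix true centers of which no three are collinear. Let $\mathcal T$ be a nonempty family of disjoint triples, each forming a triangle with an angle larger than $\pi-\beta$.*

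*For all sufficiently small $\sigma$, the loss $\mathscr L$ has a local minimum $\xi$ that traces $\mathcal T$, and*
$$\mathscr L(\xi)-\mathscr L(\xi^*)=\frac{3|\mathcal T|}{K}\log\frac1\sigma+O(1).$$
*If Sinkhorn-EM is started near $\xi$, all its iterates trace $\mathcal T$.*

Three Gaussians in the plane therefore suffice. Large configurations cannot avoid such triangles, which gives our main conclusion.

**Corollary 1.** *For each $d\ge2$ there are $K_0$ and $c_d>0$ as follows. Fix any $K\ge K_0$ centers with no three collinear. For all sufficiently small $\sigma$, the loss with separate full covariances has at least $c_d^KK^{2K/3}$ spurious local minima that are distinct up to relabeling. Each traces a family of triples covering all but fewer than $K_0$ clusters.*

To see the mechanism, let each component of a triangle take a fraction $(1+u)/2$ of one endpoint and the rest from the other. All these splits satisfy the transport constraint. If the labels ignore the noise $Z$, the loss varies like $-u^4$ and the triangle is unstable. However, the width of each component is proportional to $\sigma$. Two components that cross at a vertex can therefore divide its Gaussian cloud by direction, with a gain that does not vanish as $\sigma\to0$. For the triangles of Theorem 1, this gain creates a well near $u=0$. Because the masses are prescribed, the side lengths contribute only an additive constant, and only the angles matter.

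## 4 On stationary points with constrained covariances

Forbidding thin components does not restore a benign landscape. One unknown scalar variance is enough to produce an extreme many-fit-one configuration.

**Theorem 2.** *For every $d\ge1$ and all sufficiently large $K$, there are a nonempty open set $U$ of configurations of centers and a $\sigma_0>0$ as follows. For $x\in U$ and $0<\sigma<\sigma_0$, in each of the three common-covariance models, $\mathscr L$ has a nondegenerate spurious local minimum $\xi$ such that:*

(a) $\theta_1=\dots=\theta_{K-1}$;

(b) $\mathrm{error}\ge(1-3/\sqrt K)\,v_*$ *and* $I(\kappa;J)\le(1+\log K)/K$;

(c) $\mathscr L(\xi)-\mathscr L(\xi^*)=d\log(1/\sigma)+O(1)$.

*For at least one $x\in U$, the coinciding centers are within $O(\sigma^2)$ of the true center $x_1$.*

This does not contradict Theorem 2 of Mena (2026), which fixes the variance and concerns a group of clusters at one end of the configuration.

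In our example the cell shared by $K-1$ components is slightly narrower than the fitted covariance, so those components resist splitting. The remaining cell is slightly wider, which balances the pooled estimate. With separate covariances this balance is unavailable, and we use symmetry instead.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are a dimension $d$, with $K=2^d$, and configurations $x(\sigma)$ converging to $K$ distinct points as $\sigma\to0$, with the following property. For all sufficiently small $\sigma>0$, a single fit is a nondegenerate spurious local minimum of both $\mathscr L$ and $\ell$ in all six models. Its error is at least $(1-\epsilon)v_*$.*

Here $K$ and $d$ are fixed, and the aspect ratio (largest over smallest distance between centers) stays bounded. Hence in none of the six models can a separation condition depending only on $K$, $d$ and the aspect ratio exclude spurious minima for all $K$ and $d$.

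## 5 Analysis of spherical components

One extension of Mena's guarantee does hold, and it excludes all spurious minima.

**Theorem 4.** *Consider separate spherical covariances. For all $K$, $d$ and $R\ge1$ there is a $\Delta_0$ as follows. Suppose that the true centers lie in an affine hyperplane, have minimum distance $\Delta\ge\Delta_0\sigma$, and have diameter at most $R\Delta$. Then every stationary point of $\mathscr L$ with positive semidefinite Hessian equals $\xi^*$ up to relabeling.*

The hyperplane condition is automatic when $K\le d$, and Theorem 3 shows that it cannot be dropped. Theorems 1 and 4 can apply to the same data. Take many coplanar centers in $\mathbb R^3$, no three collinear, with small noise. Estimating the *size* of each component creates no spurious minima, while estimating its *shape* creates superexponentially many.

## 6 Discussion and future directions

The transport constraint controls the mass that a component receives. It does not stop a component with an estimated covariance from collecting that mass from several distant clusters. Guarantees for Sinkhorn-EM in this regime therefore need assumptions beyond separation, for instance on the geometry, as in Theorem 4, or on the initialization.

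Our results have two main limitations. First, they are asymptotic: we give no numerical values for $\beta$, the thresholds on $K$ and $\sigma$, or the dimension in Theorem 3. Second, we do not estimate the basins of these minima, which may be small. Our theorems are thus compatible with the good performance that Mena reports from $k$-means++ initializations.

We leave open whether Theorem 1 holds for every nondegenerate triangle. We also do not know whether separate diagonal covariances admit spurious minima at all small noise levels on an open set of configurations.

# Supplementary materials

## A Proof of Proposition 1

(a) Substitute $\log\Psi_k=\omega_k+\log q_k-\log\sum_le^{\omega_l}q_l$ into the relative entropies, and use that $B$ is doubly stochastic.

(b) We have $\log q_k^t=\log q_k+tf_k-\frac{t^2}2\int f_k^2q_k+O(t^3)$, with a remainder independent of $y$. This gives the first derivative. It also shows that the second derivative of $\tilde{\mathscr L}(\xi^t,\omega(\xi)+tc)$ is
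$$\frac1K\sum_k\int f_k^2q_k-\mathbb E\operatorname{Var}(f_\kappa(Y)+c_\kappa\mid Y).$$
Taking $c=0$ gives (1). Since $\mathscr L$ is a nondegenerate maximum over $\omega$, its second derivative is the maximum over $c$, which is (2).

(c) The Sinkhorn-EM map is a continuous function of the first two moments of the cells, so it is continuous in $\xi$. By (a) it does not increase $\mathscr L$. By (b) it fixes stationary points, since $\mathcal F(\cdot,\psi^\xi)$ is strictly convex in the natural parameters.

Take a compact neighborhood $N\subset W$ of $M$. The open sets $V_\delta=\{\xi\in\operatorname{int}N:\mathscr L(\xi)<\min_W\mathscr L+\delta\}$ shrink to $M$ as $\delta\to0$. For small $\delta$, continuity shows that $V_\delta$ is mapped into $\operatorname{int}N$. By monotonicity it is mapped into itself. ∎

## B Proofs of results in Section 3

In B.1 and B.2, $\eta$ is smaller than a universal constant and all implied constants are universal. We write $p_\pm=(1\pm u)/2$ and
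$$e(a)=-\tfrac12a^2+\tfrac5{12}a^4 .$$

### B.1 The problem at one vertex

**Lemma S.1.** *Let $0<a\le\eta$ and $|u|\le\eta$, and let two lines $L_\pm$ through the origin meet at angle $2a$. Let $\varepsilon$ be a sign, jointly distributed with $Z$, with $\mathbb P(\varepsilon=\pm)=p_\pm$. Let $V^\pm$ be the covariance, given $\varepsilon=\pm$, of the projection of $Z$ onto $L_\pm^\perp$. Then*
$$\sum_\pm\frac{p_\pm}2\log\det V^\pm+I(\varepsilon;Z)\ \ge\ e(a)+\tfrac12u^2a^2-O(\eta^6).\tag{3}$$

*Proof.* Put $a_\pm=(1\mp u)a$. Choose orthonormal coordinates $z=(z_1,z_2,z')$ in which $L_\pm$ has direction $(\cos a_\pm,\pm\sin a_\pm,0)$. The projections are
$$N_\pm z=(z_2\cos a_\pm\mp z_1\sin a_\pm,\ z').$$
Take the Gaussian density with the mean and covariance of $N_\pm Z$ given $\varepsilon=\pm$. Let $\varphi_\pm(z)$ be its value at $N_\pm z$, multiplied by $\cos a_\pm$. For each $z_1$, this is a probability density in $(z_2,z')$. Let $R$ be the law under which $z_1\sim\mathcal N(0,1)$ and $(z_2,z')$ has conditional density $\sum p_\pm\varphi_\pm$.

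The left side of (3) equals
$$\sum_\pm p_\pm\log\cos a_\pm+\mathbb E\log\frac{\mathbb P(\varepsilon\mid Z)}{p_\varepsilon\varphi_\varepsilon(Z)}-\frac{d-1}2\log(2\pi \mathrm e).$$
By Gibbs' inequality, the expectation is at least $-\mathbb E\log\sum p_\pm\varphi_\pm(Z)$. Hence the left side of (3) is at least
$$\sum_\pm p_\pm\log\cos a_\pm+\mathrm{KL}(\gamma\|R)=-\frac{(1-u^2)a^2}2-\frac{a^4}{12}+\mathrm{KL}(\gamma\|R)+O(\eta^6).$$
It remains to show that $\mathrm{KL}(\gamma\|R)\ge a^4/2-O(\eta^6)$.

Under $R$ we can write $z_2=\varepsilon z_1\tan a_\varepsilon+W$, with $(\varepsilon,W)$ independent of $z_1$. Given $\varepsilon$, the variable $W$ is Gaussian with second moment at most $1/(p_\varepsilon\cos^2a_\varepsilon)$. For $f=(z_1^2-1)(z_2^2-1)$ it follows that
$$\mathbb E_\gamma f=0,\qquad \mathbb E_\gamma f^2=4,\qquad \mathbb E_Rf^4=O(1),\qquad \mathbb E_Rf=4t,$$
where $t=\frac12\sum p_\pm\tan^2a_\pm=\frac12a^2+O(\eta^4)$.

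For all real $s$ we have $1-s+s^4>1/2$ and $\log(1-s+s^4)\ge-s-s^2/2-C|s|^3$. Apply the Donsker–Varadhan inequality with $G=1-tf+t^4f^4$:
$$\mathrm{KL}(\gamma\|R)\ge\mathbb E_\gamma\log G-\log\mathbb E_RG\ge-2t^2+4t^2-O(t^3)=\frac{a^4}2-O(\eta^6).\qquad∎$$

### B.2 The limit problem on a triangle

Fix a triangle $T$ as in Theorem 1. Let $2a_j$ be the acute angle between the two lines through its vertex $j$. Put $\eta=\eta_T=\max_ja_j$, so that $\eta<\beta/2$.

Consider an assignment with zero leak. Double stochasticity forces $B_{jj}=p_+$ and $B_{jj^+}=p_-$ for all $j\in T$, with a single value of $u$. Given $J=j$, put $\varepsilon_j=+$ if $\kappa=j$ and $\varepsilon_j=-$ if $\kappa=j^-$. Define $V_j^\pm$ as in Lemma S.1, with $L_+$ parallel to the side $jj^+$ and $L_-$ parallel to the side $j^-j$. Set
$$F_T=3r(u)+\sum_{j\in T}\Big[\frac12\log\det\big(p_+V_j^++p_-V_{j^+}^-\big)+I(\varepsilon_j;Z)\Big],\tag{4}$$
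where
$$r(u)=\tfrac12\log(p_+p_-)-h(p_+)=-2\log2-\frac{u^4}6+O(u^6).$$
Let $m_T$ be the infimum of $F_T$ over assignments with $|u|\le\eta/2$, and $m_T'$ the infimum over those with $|u|=\eta/2$.

**Lemma S.2.** *If $\beta$ is small enough, then $-\infty<m_T<m_T'$.*

*Proof.* Put $F^0=-6\log2+\sum_je(a_j)$. Concavity of $\log\det$ and Lemma S.1 give
$$F_T\ge F^0+\frac{u^2}2\sum_ja_j^2-\frac{u^4}2-O(\eta^6).$$
Hence $m_T>-\infty$ and $m_T'\ge F^0+\frac3{32}\eta^4-O(\eta^6)$. It suffices to find an assignment with $u=0$ and $F_T=F^0+O(\eta^6)$.

Put $b_j=a_j\sin2a_j$ and $\delta_j=(b_{j^-}-b_{j^+})/\cos^2a_j$, so that $\delta_j=O(\eta^2)$. At vertex $j$, use the coordinates of Lemma S.1 with $u=0$, and consider
$$a_jz_1z_2+\tfrac12\delta_j(z_2^2-1).$$
Set this polynomial to zero outside $\max(|z_1|,|z_2|)\le\eta^{-1/4}$, subtract the mean, and call the result $\zeta_j$. Then $|\zeta_j|\le1/2$, and the modification changes each moment used below by $O(\eta^6)$. Define the assignment by $\mathbb E[\varepsilon_j\mid Z]=\zeta_j(Z)$. It has $u=0$.

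Given $\varepsilon_j=\pm$, the vector $Z$ has density $1\pm\zeta_j$ with respect to $\gamma$. This density is even and depends only on $(z_1,z_2)$. So $V_j^\pm$ is the identity on directions orthogonal to the plane of $T$. Its remaining eigenvalue is
$$v_j^\pm=1\pm\mathbb E\big[\zeta_j\,(Z_2\cos a_j\mp Z_1\sin a_j)^2\big]=1-b_j\pm\delta_j\cos^2a_j+O(\eta^6).$$
Because $j^{++}=j^-$, our choice of $\delta_j$ gives $v_j^+=v_{j^+}^-+O(\eta^6)$. The determinant terms of (4) therefore sum to $\frac14\sum_j\log(v_j^+v_j^-)+O(\eta^6)$. Moreover,
$$\frac14\log(v_j^+v_j^-)=-a_j^2-\frac{a_j^4}3-\frac{\delta_j^2}4+O(\eta^6),$$
$$I(\varepsilon_j;Z)=\mathbb E\Big[\frac{\zeta_j^2}2+\frac{\zeta_j^4}{12}+O(\zeta_j^6)\Big]=\frac{a_j^2}2+\frac{\delta_j^2}4+\frac{3a_j^4}4+O(\eta^6).$$
These two expressions add up to $e(a_j)+O(\eta^6)$. ∎

### B.3 Proof of Theorem 1

For a fixed assignment, $\mathcal F(\cdot,\psi)$ is uniquely minimized by the fit $\xi(\psi)$ whose means and covariances are those of $Y$ given $\kappa$. The minimum is $\frac{Kd}2\log(2\pi\mathrm e)+F_\sigma(\psi)$, where
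$$F_\sigma(\psi)=\sum_k\frac12\log\det\operatorname{Cov}(Y\mid\kappa=k)+\sum_{k,j}\mathbb E[\psi_{kj}\log\psi_{kj}].$$
The assignments form a weakly compact convex subset of $L^2(\gamma)^{K\times K}$ that does not depend on $\sigma$. The maps $\psi\mapsto B$ and $\psi\mapsto\xi(\psi)$ are weakly continuous. The last sum above is convex and weakly lower semicontinuous.

For each $T\in\mathcal T$, fix a vertex $j$ and put $u_T=2B_{jj}-1$. Let
$$\mathcal C_\sigma=\{\psi:\ \lambda\le\sigma\ \text{ and }\ |u_T|\le\eta_T/2\ \text{ for all }T\},$$
and define $\mathcal O_\sigma$ by the corresponding strict inequalities. The minimizers of $F_\sigma$ over $\mathcal C_\sigma$ form a nonempty weakly compact set.

*Step 1: rescaling.* Suppose $k$ lies in a triple. Let $N_k$ be the projection orthogonal to the side $kk^+$, in orthonormal coordinates, and put
$$A_k(y)=\Big(\frac{\langle y-x_k,\,x_{k^+}-x_k\rangle}{|x_{k^+}-x_k|^2},\ \frac{N_k(y-x_k)}\sigma\Big).$$
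For other $k$, put $A_k(y)=(y-x_k)/\sigma$. Replacing $Y$ by $A_k(Y)$ in the $k$th covariance turns $F_\sigma$ into $F_\sigma-c_\sigma$, where
$$c_\sigma=(Kd-3|\mathcal T|)\log\sigma+\sum_{k\text{ in a triple}}\log|x_{k^+}-x_k|.$$

Let $\psi\in\mathcal C_\sigma$ have zero leak. Given $\kappa=k$ with $k$ in a triple, $A_k(Y)$ converges to $(\mathbf 1_{J=k^+},N_kZ)$ as $\sigma\to0$. By a Schur complement, the covariance of this limit has determinant $p_+p_-\det(p_+V_k^++p_-V_{k^+}^-)$. The entropy term at vertex $j$ is $I(\varepsilon_j;Z)-h(p_+)$. Indices outside the triples contribute zero. Thus $F_\sigma(\psi)-c_\sigma\to\sum_TF_T(\psi)$. The triples can be assigned independently, so
$$\limsup_{\sigma\to0}\Big(\min_{\mathcal C_\sigma}F_\sigma-c_\sigma\Big)\le\sum_Tm_T.\tag{5}$$

*Step 2: minimizers are interior.* Take $\sigma_n\to0$ and minimizers $\psi^n$. Along a subsequence they converge weakly to some $\psi$, which has zero leak. Let $E_k$ be the event that $\kappa=k$ and $k$ is attached to $J$. Then
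$$\operatorname{Cov}(A_k(Y)\mid\kappa=k)\succeq\mathbb P(E_k\mid\kappa=k)\operatorname{Cov}(A_k(Y)\mid E_k).\tag{6}$$
The right side converges to the positive definite limit covariance of Step 1 for $\psi$. Hence
$$\liminf_n\big(F_{\sigma_n}(\psi^n)-c_{\sigma_n}\big)\ge\sum_TF_T(\psi)\ge\sum_Tm_T.\tag{7}$$
If $|u_T(\psi^n)|=\eta_T/2$ along the subsequence, then $F_T(\psi)\ge m_T'>m_T$. This contradicts (5).

Suppose instead that $\lambda(\psi^n)=\sigma_n$. Then some unattached pair has $B_{kj}\ge\sigma_n/K^2$. Since no three centers are collinear, $|A_k(x_j+\sigma_nZ)|\ge c/\sigma_n$ outside an event of probability $o(\sigma_n)$. Given $\kappa=k$, the vector $A_k(Y)$ therefore has norm at least $c/\sigma_n$ with probability at least $\sigma_n/(2K^2)$. It also has bounded norm with probability at least $1/2$. So the trace of its covariance tends to infinity. By (6), the eigenvalues of all the covariances are bounded below. Hence $F_{\sigma_n}(\psi^n)-c_{\sigma_n}\to\infty$, again contradicting (5).

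For small $\sigma$, all minimizers thus lie in $\mathcal O_\sigma$. By (5) and (7), the minimum is $c_\sigma+O(1)$.

*Step 3: from assignments to fits.* Let $\psi$ be a minimizer and $\xi=\xi(\psi)$. For small $t>0$, the assignment $(1-t)\psi+t\psi^\xi$ lies in $\mathcal C_\sigma$. If $\psi\ne\psi^\xi$, it has a smaller value of $\mathcal F(\xi,\cdot)$, by Proposition 1(a) and convexity. This is impossible, so $\psi=\psi^\xi$.

Hence $\xi$ belongs to the open set $W=\{\xi':\psi^{\xi'}\in\mathcal O_\sigma\}$. For any $\xi'\in W$,
$$K(\mathscr L(\xi')-\log K)=\mathcal F(\xi',\psi^{\xi'})\ge\frac{Kd}2\log(2\pi\mathrm e)+\min_{\mathcal C_\sigma}F_\sigma .$$
Equality holds exactly when $\xi'$ is the image of a minimizer under $\xi(\cdot)$. These images form a compact set of local minima, and Proposition 1(c) applies.

For small $\beta$ and $\sigma$, every fit in $W$ traces $\mathcal T$. Finally, $K\mathscr L(\xi)=c_\sigma+O(1)$ and $K\mathscr L(\xi^*)=Kd\log\sigma+O(1)$, which gives the stated gap. ∎

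### B.4 Proof of Corollary 1

Partition the unit sphere into finitely many sets of angular diameter less than $\beta$. Color each pair $i<j$ by the set containing the direction of $x_j-x_i$. By Ramsey's theorem, there is a $K_0=K_0(d)\ge3$ such that any $K_0$ centers contain a monochromatic triple $i<j<k$. Its angle at $x_j$ exceeds $\pi-\beta$.

By double counting, any $n\ge K_0$ centers contain at least $\binom n3/\binom{K_0}3$ such triples. Remove triples one at a time until fewer than $K_0$ centers remain, which takes $m\le K/3$ steps. The number of distinct families obtained is at least
$$\frac1{m!}\prod_{i<m}\frac{\binom{K-3i}3}{\binom{K_0}3}\ \ge\ \frac{K!}{K^{K/3}\,K_0!\,K_0^{K}}\ \ge\ (\mathrm eK_0^2)^{-K}K^{2K/3}.$$
Apply Theorem 1 to each of these finitely many families. The entries of $B$ exceeding $1/4$ determine the family, regardless of how the components are labeled. So the resulting minima are distinct. ∎

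## C Proofs of results in Section 4

### C.1 An equal-weight cubature lemma

**Lemma S.3.** *Let $\nu$ be a nondegenerate Gaussian law on $\mathbb R^d$. Let $G_t:\mathbb R^d\to\mathbb R^N$, $t\in[0,1/2]$, be smooth in $(t,y)$ with $|G_t(y)|\le C\mathrm e^{C|y|}$. Suppose that $G_0$ is real analytic, and that its coordinates and the constant $1$ are linearly independent. Let $m_n\to\int G_0\,d\nu$. For all large $n$ there are distinct points $y_1=0,y_2,\dots,y_n$ such that:*

(i) $\frac1n\sum_jG_{1/n}(y_j)=m_n$;

(ii) *the derivative of this average with respect to $(y_2,\dots,y_n)$ is surjective;*

(iii) *the coordinates of $G_{1/n}$ and the constant $1$ are linearly independent on these points.*

*Proof.* Take a nonzero smooth $\chi\ge0$ with compact support not containing $0$. Put $S_u(y)=y+\chi(y)DG_0(y)^\top u$. For small $u\in\mathbb R^N$, this map is injective and fixes $0$.

Let $Y_1=0$ and draw $Y_2,Y_3,\dots$ independently from $\nu$. By the uniform law of large numbers, almost surely
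$$\Phi_n(u)=\frac1n\sum_{j\le n}G_{1/n}(S_u(Y_j))\ \longrightarrow\ \Phi(u)=\int G_0\circ S_u\,d\nu$$
in $C^1$ near $0$. The matrix $D\Phi(0)=\int\chi\,DG_0DG_0^\top\,d\nu$ is positive definite, by analyticity and linear independence.

The inverse function theorem gives $u_n\to0$ with $\Phi_n(u_n)=m_n$ and $D\Phi_n(u_n)$ invertible. The points $y_j=S_{u_n}(Y_j)$ satisfy (i) and (ii). The empirical Gram matrix of $(1,G_{1/n})$ converges to that of $(1,G_0)$ under $\nu$, which gives (iii). ∎

### C.2 Proof of Theorem 2

Let $\xi^0$ have $\theta_1=\dots=\theta_{K-1}=0$, $\theta_K=e_1$ and covariance $I$. We first work at $\sigma=0$ and $\omega=0$, in the common full model. Put
$$w_t(y)=\frac{\mathrm e^{y_1-1/2}}{1-t+t\,\mathrm e^{y_1-1/2}} .$$
With $t=1/K$, we have $\rho_K=w_tQ_*$ and $\rho_k=\frac{1-tw_t}{1-t}Q_*$ for $k<K$.

*Step 1: matching moments.* Let $G_t$ list the nonconstant monomials of degree at most four, together with $w_t$ times every monomial of degree at most four. Apply Lemma S.3 with $n=K$ and $\nu=\gamma$. Take $m_K$ to be the integral of $G_t$ under $(1-t)\mathcal N(0,I)+t\mathcal N(e_1,I)$, and use the resulting points as true centers. In particular, $x_1=0$.

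Each $\rho_k$ now has mass one and the same moments as $q_k$ up to order four. Call a direction *symmetric* if $f_1=\dots=f_{K-1}=\bar f$. For such a direction, (1) becomes
$$H(f)=\mathbb E\big[\big(\bar f+tw_t\,(f_K-\bar f)\big)(Y)^2\big].$$
By (iii), this is positive unless $f=0$.

*Step 2: preventing splits.* By (ii), for small $\tau>0$ we can move $x_2,\dots,x_K$ slightly so that the cells keep their masses and means, while
$$\operatorname{Cov}\rho_k=(1-\tau)I\quad(k<K),\qquad \operatorname{Cov}\rho_K=(1+(K-1)\tau)I .$$
The average covariance is still $I$, so $(\xi^0,0)$ is a critical point of $\tilde{\mathscr L}$. Fix $\tau$ small enough that the centers remain distinct and $H$ remains positive definite on symmetric directions. Call this configuration $x^0$.

Because the covariance is common, any direction has the form $f_k=\bar f+\langle v_k,y\rangle$ for $k<K$, with $\sum_{k<K}v_k=0$. The $v_k$ cancel in the last term of (1), and so
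$$H(f)=H(\bar f,\dots,\bar f,f_K)+\frac\tau K\sum_{k<K}|v_k|^2 .$$
Thus $H$ is positive definite. The same holds in the common diagonal and spherical submodels, which contain $\xi^0$.

*Step 3: adding noise.* The function $\tilde{\mathscr L}$ is smooth in $(\xi,\omega,x,\sigma)$ and even in $\sigma$. Its Hessian in $(\xi,\omega)$ has one positive definite and one negative definite diagonal block, so it is invertible. In each of the three models, the implicit function theorem gives a locally unique critical point $(\xi,\omega)$ for $x$ near $x^0$ and small $\sigma$. By (2), $\xi$ is a nondegenerate local minimum of $\mathscr L$.

Local uniqueness makes $(\xi,\omega)$ invariant under permutations of the first $K-1$ components. This proves (a), and also gives
$$I(\kappa;J)=I(\mathbf 1_{\kappa=K};J)\le h(1/K)\le(1+\log K)/K .$$
At $x^0$ we have $\frac1K\sum_j|x_j|^2=d+1/K$ and $\bar x=e_1/K$. So $|x_j|\le\sqrt{Kd+1}$, $v_*\ge d$, and the error of $\xi^0$ is at least
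$$v_*-\frac{2\sqrt{Kd+1}}K>\Big(1-\frac3{\sqrt K}\Big)v_* .$$
The strict inequality persists nearby, which proves (b). Since $\mathscr L(\xi)$ stays bounded as $\sigma\to0$, (c) holds and $\xi$ is spurious for small $\sigma$. Finally, for $x=x^0$, evenness in $\sigma$ gives $\xi=\xi^0+O(\sigma^2)$. ∎

### C.3 Proof of Theorem 3

Put $c=\epsilon/2$. The fit has covariances $I$ and centers $cs$, for $s\in\{\pm1\}^d$. At $\omega=0$ its responsibilities are
$$\Psi_s(y)=\prod_i\frac{1+s_i\tanh(cy_i)}2 .$$

*Step 1: reduction to moment equations.* Define the even functions
$$g_0=1,\quad g_1=y\tanh(cy),\quad g_2=y^2,\quad g_3=y^3\tanh(cy),\quad g_4=y^4 .$$
Let $\mu_m$ be the $m$th moment of $\mathcal N(c,1)$. Symmetrizing this law shows that $\mu_m$ is also its integral of $g_m$. For a multi-index $n$, put $G_n(y)=\prod_ig_{n_i}(y_i)$. Let $G$ list the $G_n$ with $0<|n|\le4$.

If $Q_*$ is invariant under sign changes of the coordinates, then $K\,\mathbb E[\Psi_s(Y)Y^n]=s^n\,\mathbb EG_n(Y)$. Suppose in addition that
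$$\mathbb EG_n(Y)=\prod_i\mu_{n_i}\qquad\text{for }0<|n|\le4.\tag{8}$$
Then every cell has mass one and matches its Gaussian up to order four. So $\omega(\xi)=0$, the fit is stationary, and $H(f)=\mathbb E(\sum_s\Psi_sf_s)^2$.

For $\sigma>0$, $Q_*$ has a positive density, so $H(f)=0$ forces $\sum_sf_s(y)\mathrm e^{c\langle s,y\rangle}\equiv0$. This implies $f=0$. The fit is thus a nondegenerate local minimum of $\ell$ and $\mathscr L$ for separate full covariances, and hence in all six models.

By (8), $v_*=d(1+c^2-\sigma^2)\ge d$ for small $\sigma$. The error is at least $(\sqrt{v_*}-c\sqrt d)^2\ge(1-\epsilon)v_*$. The loss stays bounded as $\sigma\to0$, so the minimum is spurious. It remains to achieve (8) with a sign-invariant set of $2^d$ centers.

*Step 2: a small design with many zeros.* Apply Lemma S.3 on the line to $(g_1,\dots,g_4)$, with $\nu=\mathcal N(c,1)$, target $(\mu_1,\dots,\mu_4)$, and a number of points $n_0$ that is a large power of two. Let $\Lambda$ be the empirical law of their absolute values. Then $\int g_m\,d\Lambda=\mu_m$ and $\Lambda(\{0\})=1/n_0$. By (iii), $g_0,\dots,g_4$ are linearly independent on the support of $\Lambda$. By (ii), $g_1',\dots,g_4'$ are linearly independent on its nonzero part.

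Take a large $d=2^l$ and index the coordinates by the field $\mathbb F_d$. Choose a map $\varphi:\mathbb F_d\to[0,\infty)$ that pushes the uniform law to $\Lambda$, and shifts $b_i\in\mathbb F_d$. For each of the $d^8$ polynomials $P$ over $\mathbb F_d$ of degree less than $8$, define
$$r^P_i=\varphi(P(i)+b_i).$$
For uniform $P$, any eight coordinates of $r^P$ are independent with law $\Lambda$. So the average of $G(r^P)$ is the target in (8).

Let $z_P$ be the number of zero coordinates of $r^P$. For independent uniform shifts, each $z_P$ is binomial with parameters $(d,1/n_0)$. By Chernoff's inequality and a union bound, for large $d$ we can fix the shifts so that $8l\le z_P<d$ for all $P$.

*Step 3: a nondegenerate correction.* Define $S_u(r)_i=r_i+r_i^2\,\partial_i\langle u,G\rangle(r)$. On a bounded set and for small $u$, this map is injective and preserves the sign of each coordinate, including zero. The derivative at $u=0$ of the average of $G(S_u(r^P))$ has quadratic form
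$$u\ \mapsto\ \operatorname{avg}_P\sum_i\big(r_i^P\,\partial_i\langle u,G\rangle(r^P)\big)^2 .$$
After expansion, each term involves at most eight coordinates. The average therefore equals the integral under $\Lambda^{\otimes d}$. If it vanishes, then
$$\sum_{n:\,n_i>0}u_n\,g'_{n_i}(r_i)\prod_{i'\ne i}g_{n_{i'}}(r_{i'})=0$$
at every point of the product support with $r_i\neq0$. By the two independence properties in Step 2, $u_n=0$ whenever $n_i>0$. This holds for every $i$, so $u=0$. The derivative is thus invertible.

*Step 4: the centers.* Replace each $r^P$ by $2^{z_P-8l}$ nearby nonnegative vectors with the same zero coordinates, all distinct from one another across all $P$. Apply $S_u$ to them, and take all their sign changes as true centers. Each $P$ contributes $2^{z_P-8l}2^{d-z_P}=2^d/d^8$ centers, so there are $2^d$ distinct centers in total.

Since $G$ is even in each coordinate, the map $u\mapsto\mathbb EG(Y)$ is $C^1$-close to the map of Step 3 when $\sigma$ and the displacements are small. Fix sufficiently small displacements. The implicit function theorem gives a small continuous $u(\sigma)$ that solves (8) for all small $\sigma\ge0$. The resulting centers converge to distinct points as $\sigma\to0$. ∎

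## D Proof of Theorem 4

The case $K=1$ is trivial, so let $K\ge2$ and hence $d\ge2$. Suppose the theorem fails. After translating and rescaling, there are $\sigma\to0$, centers converging to distinct points $\bar x_j$ in a hyperplane, and stationary points $\xi\ne\xi^*$ (up to relabeling) with positive semidefinite Hessian. We suppress the sequence index and assume that $B\to\bar B$.

Write $\Sigma_k=s_k^2I$. Stationarity says that $\theta_k$ is the mean of $\rho_k$ and that $s_k^2=\operatorname{tr}\operatorname{Cov}(\rho_k)/d$. Let $\bar\theta_k$ and $C_k$ be the mean and covariance of $\sum_j\bar B_{kj}\delta_{\bar x_j}$. Then $\theta_k\to\bar\theta_k$ and $s_k^2\to\operatorname{tr}C_k/d$.

*Step 1: $\bar B$ is a permutation matrix.* Otherwise, its bipartite support graph has a connected component with rows $S$ and columns $S'$, where $|S|=|S'|\ge2$. Every row in $S$ has at least two nonzero entries, so $C_k\ne0$ for $k\in S$. As $C_k$ has rank less than $d$, it has a unit eigenvector $n_k$ with eigenvalue greater than $\operatorname{tr}C_k/d$.

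Put $\bar f_{kj}=t_k\langle n_k,\bar x_j-\bar\theta_k\rangle$, so that $\sum_j\bar B_{kj}\bar f_{kj}=0$. The $|S|$ linear equations
$$\sum_{k\in S}\bar B_{kj}\bar f_{kj}=0,\qquad j\in S',$$
therefore sum to zero and have a solution $t\ne0$. Use the direction $f_k=t_k\langle n_k,y-\theta_k\rangle$ for $k\in S$, and $f_k=0$ otherwise.

Fix $j\in S'$. At $x_j+\sigma Z$, the total responsibility outside $S$ tends to zero in $L^1$. For $k,l\in S$, the ratio $\Psi_k/\Psi_l$ is $1+o_{\mathbb P}(1)$ times its value at $x_j$, because $s_k$ and $s_l$ stay bounded below. It follows that $\Psi_k(x_j+\sigma Z)\to\bar B_{kj}$ in probability.

Now bound the conditional variance in (2) from below:
$$\mathbb E\operatorname{Var}(f_\kappa+c_\kappa\mid Y)\ge\frac1{2K}\sum_{j\in S'}\sum_{k,l\in S}\mathbb E\big[\Psi_k\Psi_l\,(f_k+c_k-f_l-c_l)^2(x_j+\sigma Z)\big].$$
The right side is a quadratic function of $c$. Its coefficients converge to those of
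$$\frac1K\sum_{k\in S}t_k^2\,n_k^\top C_kn_k+\frac1{2K}\sum_{j\in S'}\sum_{k,l\in S}\bar B_{kj}\bar B_{lj}(c_k-c_l)^2 ,$$
since the cross terms vanish by the two sets of equations above. By connectivity, the last sum is positive definite modulo constants, so the minima over $c$ converge. The second derivative (2) thus has limit superior at most
$$\frac1K\sum_{k\in S}t_k^2\Big(\frac{\operatorname{tr}C_k}d-n_k^\top C_kn_k\Big)<0,$$
a contradiction. After relabeling, $\bar B=I$.

*Step 2: the off-diagonal mass is negligible.* Put $\lambda=\max_{k\ne j}B_{kj}$. We claim that any sequence of fits with
$$\theta_k\to\bar x_k,\qquad s_k\to0,\qquad s_k^2\le C(\sigma^2+\lambda)\tag{9}$$
eventually has $\lambda\le\sigma^{10}$.

The off-diagonal part of $B$ is a circulation, hence a sum of at most $K^2$ simple cycle flows. So there is a cycle $(k_i)$ with $B_{k_ik_{i+1}}\ge\lambda/K^2$ for all $i$. Suppose that $\lambda>\sigma^{10}$ along a subsequence. By Gaussian tails, there are points $y_i$ within $\sqrt\sigma$ of $x_{k_i}$ such that $\Psi_{k_i}(y_{i+1})\ge\lambda/(2K^2)$. The potentials and normalizations cancel around the cycle, so
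$$\Big(\frac\lambda{2K^2}\Big)^K\le\prod_i\frac{\Psi_{k_i}(y_{i+1})}{\Psi_{k_i}(y_i)}=\prod_i\frac{q_{k_i}(y_{i+1})}{q_{k_i}(y_i)}\le\exp\Big(-\frac c{\max_ks_k^2}\Big).$$
This forces $\lambda\to0$. But $s_k^2\le2C\lambda^{1/5}$, so the right side is then smaller than any power of $\lambda$. This contradiction proves the claim.

*Step 3: convexity.* Our stationary points satisfy (9), because $d\,s_k^2\le\int|y-x_k|^2\,d\rho_k$. Hence $\mathbb P(\kappa\ne J)\le K\sigma^{10}$. By stationarity and Cauchy–Schwarz, $\theta_k=x_k+o(\sigma)$ and $s_k=\sigma(1+o(1))$.

These last two estimates hold uniformly on the segment from $\xi^*$ to $\xi$ in natural parameters. Step 2 then gives $\mathbb P(\kappa\ne J)\le K\sigma^{10}$ along the whole segment.

At any point of the segment, take a direction with $\sum_k\int f_k^2q_k=1$. Each $f_k$ is a quadratic polynomial in $(y-\theta_k)/s_k$ with bounded coefficients, so $\mathbb Ef_k(Y)^4=O(\sigma^{-8})$. Since $\kappa$ and $J$ are independent given $Y$,
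$$\mathbb E\operatorname{Var}(f_\kappa(Y)\mid Y)\le\mathbb E\big(f_\kappa(Y)-f_J(Y)\big)^2=O(\sigma^{-4})\,\mathbb P(\kappa\ne J)^{1/2}=O(\sigma).$$
By (2), $\mathscr L$ is strictly convex along the segment for small $\sigma$. Both endpoints are stationary, so $\xi=\xi^*$, a contradiction. ∎
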